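\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]

\newcommand{\CC}{{\mathbb C}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Equiangular RIP matrices: beyond the square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equiangular tight frames are the matrices whose coherence attains the Welch
bound. We show that they can have the Restricted Isometry Property of almost
linear order: for infinitely many $n$, some real $n\times N$ equiangular tight
frame with $N>2n$ is RIP of order $n^{1-o(1)}$. We also construct explicit
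frames of this kind which are RIP of order $n^{1/2+\eps}$. Both results are
unconditional.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Phi$ be an $n\times N$ matrix, $n<N$, whose columns are unit vectors.
It has the Restricted Isometry Property (RIP) of order $k$ with constant
$\delta$ if
\be\label{RIP}
(1-\delta)\|x\|_2^2\le \|\Phi x\|_2^2\le (1+\delta)\|x\|_2^2
\ee
whenever $x$ has at most $k$ nonzero entries. This property guarantees stable
recovery of sparse signals \cite{CT}. For $k=2$ the least admissible $\delta$
is the \emph{coherence} $\mu$, the largest modulus of an inner product of two
distinct columns. Welch \cite{W} proved that
\be\label{welch}
\mu\ge \sqrt{\frac{N-n}{n(N-1)}},
\ee
and $\Phi$ is an \emph{equiangular tight frame} (ETF) when equality holds.
One can always take $\delta=(k-1)\mu$ in \eqref{RIP}. When $N\ge 2n$, this gives
an order $k\asymp\sqrt n$ for an ETF, and no more for any matrix. Random
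matrices, in contrast, reach an order close to $n$.

The first explicit matrices to pass $\sqrt n$ were found by Bourgain, Dilworth,
Ford, Konyagin and Kutzarova \cite{BDFKK}. Their columns are taken from the
\emph{chirps}
\be\label{chirp}
u_{\alpha,b}=p^{-1/2}\bigl(e^{2\pi i(\alpha x^2+bx)/p}\bigr)_{x\in\FF_p},
\ee
so they have nearly optimal coherence, although they are not equiangular. The
best exponent obtained for these matrices is due to Ford, Kutzarova and Shakan.

\bigskip

\textit{Theorem A \cite{BDFKK,FKS}.}
Put $\eps_0=3.26\cdot10^{-7}$. For large $k$ and $N=\lfloor k^{2+\eps_0}\rfloor$,
an explicit $n\times N$ matrix of chirps with $k\gg n^{1/2+\eps_0/4}$ is RIP of
order $k$, with a constant which is a negative power of $k$.

\bigskip

K\"ummerle and Mixon \cite{KM} recently reached the order $n^{2/3-o(1)}$
explicitly. They did so by giving up small coherence: their matrices have
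$\mu\asymp n^{-1/3}$. They remark that there seems to be a tradeoff between
minimizing $\mu$ and maximizing $k$. The known ETFs support this impression.
For example, Steiner and Kirkman ETFs contain $O(\sqrt n)$ linearly dependent
columns \cite{FMT,JMF}. In the other direction, Bandeira, Fickus, Mixon and
Wong \cite{BFMW} conjectured that the Paley ETF, for which $N=2n$, is RIP of
order $n/(\log n)^{O(1)}$. Bandeira, Mixon and Moreira \cite{BMM} obtained the
order $n^{1/2+\eps}$ for this frame from an unproved conjecture about the Paley
graph; see also Satake \cite{Sa}. As far as we know, no family of ETFs with
$N\ge 2n$, explicit or not, has been shown to have order $n^{1/2+\eps}$.

We prove that for $N\sim2n$, optimal coherence costs at most a factor
$n^{o(1)}$ in the order.

\begin{thm}\label{thm1}
There is an absolute constant $C$ with the following property. Let $d$ be a
large power of $4$, $N=d^2$ and $n=d(d-1)/2$. Then there is a real $n\times N$
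ETF which is RIP with constant $\delta=1/\log n$ and of every order
\[
k\le n\exp\bigl(-C\sqrt{\log n\,\log\log n}\,\bigr).
\]
\end{thm}

The frames in Theorem \ref{thm1} come from a randomized polynomial-time
construction. Every outcome is exactly an ETF, and randomness is used only to
secure \eqref{RIP}. A deterministic version gives an unconditional counterpart
of the theorem of \cite{BMM}. Here ``explicit'' means computable
deterministically in time polynomial in $N$.

\begin{thm}\label{thm2}
There is an absolute constant $\eps>0$ with the following property. Let $d$ be
a large power of $2$, $N=d^2$ and $n=d(d-1)/2$. Then there is an explicit real
$n\times N$ ETF which is RIP of order $\lfloor n^{1/2+\eps}\rfloor$ with
constant $\delta=n^{-\eps}$.
\end{thm}

We have not computed $\eps$, and do not claim that it improves the exponent in
Theorem A. Our method says nothing about the Paley ETF itself, nor about ETFs
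with $N/n\to\infty$. The proofs have two combinatorial consequences.

\begin{cor}\label{cor1}
\textup{(a)} If $N$ is a large power of $16$, there is a symmetric Hadamard
matrix of order $N$ in which every $k\times k$ submatrix with
$k\le N\exp(-C\sqrt{\log N\log\log N})$ has operator norm at most
$\sqrt N/\log N$.

\textup{(b)} If $N$ is a large power of $4$, there is an explicit strongly
regular graph with parameters $(N-1,N/2,N/4,N/4)$ in which all cliques and all
independent sets have size $O(N^{1/2-\eps})$.
\end{cor}

For comparison, Sylvester's Hadamard matrix has a $\sqrt N\times\sqrt N$
submatrix of norm $\sqrt N$, and the analogue of (b) for Paley graphs of prime
order is a well-known problem.

Theorem \ref{thm2} rests on two deep results about $\FF_2^m$, neither of which
is needed for Theorem \ref{thm1}. For $A\subseteq\FF_2^m$, let $E(A)$ be the
number of solutions of $a_1+a_2=a_3+a_4$ in $A$.

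\begin{prop}\label{PFR}
There is a constant $C_0\ge1$ such that the following holds. If $K\ge2$,
$\emptyset\ne A\subseteq\FF_2^m$ and $E(A)\ge|A|^3/K$, then there is a subspace
$W$ with $|W|\le|A|$, one of whose cosets contains at least $K^{-C_0}|A|$
elements of $A$.
\end{prop}

Indeed, the Balog--Szemer\'edi--Gowers theorem (see \cite{Sch}) gives
$A'\subseteq A$ with $|A'|\ge K^{-O(1)}|A|$ and $|A'+A'|\le K^{O(1)}|A'|$. By
the theorem of Gowers, Green, Manners and Tao \cite{GGMT}, $A'$ is covered by
$K^{O(1)}$ cosets of a subspace of size at most $|A'|$.

The second result is Bourgain's affine extractor \cite{Bo}; see also Li
\cite{Li}.

\begin{prop}\label{ext}
There is a constant $0<c_0\le1/22$ such that for all large $m$ there is a map
$\FF_2^m\to\FF_2^{\lfloor c_0m\rfloor}$, computable in time polynomial in $m$,
with the following property. The image of the uniform distribution on any
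affine subspace of dimension at least $m/10$ is within $2^{-c_0m}$ of uniform
in total variation.
\end{prop}

Our construction repeatedly enlarges an ETF, twisting each of its vectors by
one of many mutually unbiased bases. Without the twist, it reduces to the
classical symmetric Hadamard matrices with constant diagonal of Goethals and
Seidel \cite{GS}. The closest earlier construction that we know is that of
Fickus and Mayo \cite{FM}, who tensor an ETF with a family of mutually unbiased
ETFs. In ours the twists may be assigned arbitrarily, with repetitions, so that
a small enlargement carries a great deal of randomness. The use of mutually
unbiased bases to spread out a vector goes back to Indyk \cite{In}. Our
covering argument is Maurey's method, as applied by Rudelson and Vershynin
\cite{RV}. Separating sets of large and small additive energy is also a key
step in \cite{BDFKK}.

All implied constants are absolute. Unmarked norms are Euclidean norms of
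vectors and operator norms of matrices.

\section{Construction of the matrices}\label{sec:construction}

Let $X$ be a set of size $d^2$. A family of pairs $(\phi_x,\psi_x)_{x\in X}$ of
unit vectors in $\CC^d$ will be called an \emph{unbiased system} if
\begin{itemize}
\item[(i)] the vectors $\phi_x\otimes\psi_x$ form an orthonormal basis of
$\CC^d\otimes\CC^d$;
\item[(ii)] $|\phi_x^*\psi_y|=d^{-1/2}$ for all $x,y\in X$.
\end{itemize}
The \emph{matrix of the system} is
\be\label{Qdef}
Q(x,y)=(\phi_x^*\psi_y)(\psi_x^*\phi_y)\qquad(x,y\in X).
\ee
It represents the swap $u\otimes v\mapsto v\otimes u$ in the basis (i), so it
is Hermitian and unitary. By (ii), all its entries have modulus $1/d$, and its
diagonal entries equal $1/d$. For real $k>0$ write
\[
\nu(Q,k)=\max\bigl\{\|Q_{S,T}\|:\ S,T\subseteq X,\ |S|\le k,\ |T|\le k\bigr\},
\]
where $Q_{S,T}$ is the submatrix with rows $S$ and columns $T$. In particular
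$\nu(Q,k)=0$ for $k<1$.

Suppose that $d\ge3$, and put $N=d^2$ and $n=d(d-1)/2$. The \emph{frame of the
system} is the $n\times N$ matrix $\Phi$ with columns
\[
\sqrt{\frac d{d-1}}\,
\bigl(\phi_x(i)\psi_x(j)-\phi_x(j)\psi_x(i)\bigr)_{1\le i<j\le d}
\qquad(x\in X).
\]
By the Binet--Cauchy identity and (i), $\Phi^*\Phi=\frac d{d-1}(I-Q)$. Hence
the columns are unit vectors and $\mu=1/(d-1)$. This is the right side of
\eqref{welch}, so \emph{$\Phi$ is an ETF}. It is real if the system is real.
Moreover $\Phi^*\Phi-I=(I-dQ)/(d-1)$, and $\nu(Q,k)\ge1/d$ for $k\ge1$.
Therefore
\be\label{nuRIP}
\Phi\ \text{is RIP of order $\lfloor k\rfloor$ with constant}\ 3\nu(Q,k).
\ee

We now describe how to enlarge a system. Let $q$ be an odd prime or a power of
$4$ with $q>1$. Orthonormal bases of $\CC^q$ are \emph{mutually unbiased} if any
two vectors from different bases have inner product of modulus $q^{-1/2}$.
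For prime $q$, the chirps \eqref{chirp} form $q$ such bases, one for each
$\alpha$. For $q$ a power of $4$, the Kerdock codes give $q/2+1$ explicit real
ones \cite{CS,CCKS}. In either case we fix mutually unbiased bases
$(u_{\alpha,b})_{b=1}^q$, indexed by $\alpha\in\mathscr A\cup\mathscr B$, where
\[
\mathscr A\cap\mathscr B=\emptyset,\qquad
|\mathscr A|=|\mathscr B|=\lceil q/4\rceil .
\]
Let $U_\alpha$ be the unitary matrix with columns $u_{\alpha,b}$. Put
\[
P=q^2,\qquad\Lambda=\mathscr A\times\mathscr B,\qquad
V_\lambda=U_\alpha\otimes U_\beta\quad\text{for }\lambda=(\alpha,\beta)\in\Lambda .
\]
We call the elements of $\Lambda$ \emph{labels}.

Take an unbiased system $(\phi_a,\psi_a)_{a\in X}$ with $|X|=t$ and matrix $Q$,
and an \emph{arbitrary} map $\sigma:X\to\Lambda$, say
$\sigma(a)=(\alpha(a),\beta(a))$. The \emph{lift} of the system by $\sigma$
consists of the $tP$ pairs
\be\label{lift}
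\phi'_{a,b,c}=\phi_a\otimes u_{\alpha(a),b},\qquad
\psi'_{a,b,c}=\psi_a\otimes u_{\beta(a),c}\qquad(a\in X,\ 1\le b,c\le q).
\ee
This is again an unbiased system. After reordering the factors,
$\phi'_{a,b,c}\otimes\psi'_{a,b,c}$ is the tensor product of
$\phi_a\otimes\psi_a$ with a column of the unitary matrix $V_{\sigma(a)}$, which
gives (i). Property (ii) holds because $\mathscr A$ and $\mathscr B$ are
disjoint.

Let $Q'$ be the matrix of the lift, and $R$ the swap on $\CC^q\otimes\CC^q$.
By \eqref{Qdef}, $Q'$ consists of $P\times P$ blocks, the block in position
$(a,a')$ being
\be\label{block}
Q(a,a')\,V_{\sigma(a)}^*RV_{\sigma(a')} .
\ee
We call the $P$ indices $(a,b,c)$ with a given $a$ the \emph{fibre} over $a$,
and view vectors of length $tP$ as functions $X\to\CC^P$. For such a function
$f$, put $(Qf)(a)=\sum_{a'}Q(a,a')f(a')$, so that $\|Qf\|=\|f\|$. Then
\eqref{block} says that
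\be\label{action}
(Q'y)(a)=V_{\sigma(a)}^*(Qf)(a),\qquad\text{where }f(a)=RV_{\sigma(a)}y(a).
\ee
If $f$ is scalar or vector valued, $\|f\|\le1$, and $f$ is supported on at most
$k$ points of $X$, then Cauchy's inequality gives
\be\label{trivial}
\max_a\|(Qf)(a)\|^2\le\frac kt,\qquad\sum_a\|(Qf)(a)\|^4\le\frac kt .
\ee

\section{Main tools}

The first lemma says that a fixed vector is well spread in most of the bases
$V_\lambda$. It is the tensor square of a standard inequality for mutually
unbiased bases.

\begin{lem}\label{fourth}
For every $v\in\CC^P$,
\[
\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\|V_\lambda^*v\|_4^4\le\frac{64}P\|v\|^4 .
\]
\end{lem}

\begin{proof}
Let $w\in\CC^q$ be a unit vector. Let $D_\alpha$ be the space of traceless
matrices which are diagonal in the basis $(u_{\alpha,b})_b$. Since the bases are
mutually unbiased, these spaces are pairwise orthogonal for the
Hilbert--Schmidt inner product. The projection of $ww^*$ onto $D_\alpha$ has
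squared norm $\|U_\alpha^*w\|_4^4-1/q$. Bessel's inequality now gives
\be\label{bessel}
\sum_{\alpha\in\mathscr A}\|U_\alpha^*w\|_4^4\le1+\frac{|\mathscr A|}q\le2,
\ee
and likewise for $\mathscr B$.

Write $v=\sum_iv_i\otimes e_i$ with $v_i\in\CC^q$. We apply \eqref{bessel} in
the second factor, then Minkowski's inequality, and then \eqref{bessel} in the
first factor:
\[
\sum_{\lambda}\|V_\lambda^*v\|_4^4
\le2\sum_{\alpha\in\mathscr A,\,b}\Bigl(\sum_i|u_{\alpha,b}^*v_i|^2\Bigr)^2
\le2\Bigl(\sum_i\Bigl(\sum_{\alpha\in\mathscr A}\|U_\alpha^*v_i\|_4^4\Bigr)^{1/2}\Bigr)^2
\le4\|v\|^4 .
\]
Finally, $|\Lambda|\ge P/16$.
\end{proof}

The second lemma is Maurey's covering estimate (cf.\ \cite{RV}).

\begin{lem}\label{net}
Let $Q$ be a $t\times t$ matrix with entries of modulus $t^{-1/2}$, and let
$k,\gamma>0$. There is a set $\mathscr N\subset\CC^t$ with
\[
\log|\mathscr N|\ll\frac{k(\log2t)^2}{t\gamma^2}
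\]
such that whenever $\|y\|_1\le\sqrt k$, some $g\in\mathscr N$ satisfies
$\|Qy-g\|_\infty\le\gamma$.
\end{lem}

\begin{proof}
If $\gamma^2\ge k/t$, take $\mathscr N=\{0\}$. Otherwise, note that $y$ is the
mean of a random vector $Y$ taking values among the $4t$ vectors
$\pm\sqrt{2k}\,e_a$, $\pm i\sqrt{2k}\,e_a$. The entries of $QY$ have modulus
$\sqrt{2k/t}$. Let $g$ be the average of
$s=\lceil8k\log(5t)/(t\gamma^2)\rceil$ independent copies of $QY$. By
Hoeffding's inequality for the real and imaginary parts of each entry,
\[
\mathbb P\bigl(\|Qy-g\|_\infty>\gamma\bigr)\le4t\exp\bigl(-s\gamma^2t/(8k)\bigr)<1 .
\]
So we may let $\mathscr N$ consist of all possible averages, of which there are
at most $(4t)^s$.
\end{proof}

\section{Random labels}

We show that a random lift nearly preserves the \emph{density} of the sets on
which the matrix has small norm. The point is that the loss $\tau$ in density
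does not depend on $P$.

\begin{lem}\label{step}
There is an absolute constant $0<c_1<1$ such that the following holds. Let $Q$
be the matrix of an unbiased system with $|X|=t$. Suppose that
\be\label{kcond}
0<\eta\le\frac18,\qquad\tau=2^{-13}\eta^6,\qquad
0<k\le\frac{c_1\eta^4t}{(P\log2t)^2}.
\ee
Choose the labels $\sigma(a)$, $a\in X$, independently and uniformly from
$\Lambda$. Then, with probability at least $1-1/(4t)$,
\[
\nu(Q',k)\le\nu\Bigl(Q,\frac k{\tau P}\Bigr)+12\eta\sqrt{\log2t}.
\]
\end{lem}

\begin{proof}
For $v\in\CC^P$, let $F_\lambda(v)$ be the largest norm of a restriction of
$V_\lambda^*v$ to at most $\tau P$ coordinates. Then $F_\lambda$ is a seminorm,
$F_\lambda(v)\le\|v\|$, and $F_\lambda(v)^4\le\tau P\|V_\lambda^*v\|_4^4$. By
Lemma \ref{fourth} and Markov's inequality, for each $v$ and a uniformly random
$\lambda$,
\be\label{badprob}
\mathbb P\bigl(F_\lambda(v)>\eta\|v\|\bigr)\le64\tau\eta^{-4}=2^{-7}\eta^2 .
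\ee
Let $\mathscr Z$ be the set of all $z=Qf$, where $f:X\to\CC^P$ has norm $1$ and
is supported on at most $k$ points. This set does not depend on $\sigma$. We
claim that with probability at least $1-1/(4t)$,
\be\label{claim}
\sum_{a\in A}F_{\sigma(a)}(z(a))^2\le36\eta^2\log2t
\qquad\text{for all }z\in\mathscr Z\text{ and all }A\subseteq X,\ |A|\le k.
\ee

Let $J$ be the set of powers of $2$ in $[t/(2k),\,k/\eta^2]$. By \eqref{kcond},
$J\subseteq[1,t]$, so $|J|\le\log_2(2t)$. For $j\in J$, apply Lemma \ref{net}
with $\gamma=\eta/\sqrt{jP}$ to each of the $P$ coordinates of $f$. We obtain a
set $\mathscr N_j$ of functions $X\to\CC^P$ such that each $z\in\mathscr Z$ has
an approximation $g\in\mathscr N_j$ with
\be\label{approx}
\|z(a)-g(a)\|\le\eta/\sqrt j\qquad(a\in X).
\ee
We have $\log|\mathscr N_j|\ll jkP^2(\log2t)^2/(t\eta^2)$, so that
$\log|\mathscr N_j|\le\eta^2j/2$ if $c_1$ is small enough.

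For $g\in\mathscr N_j$, put $X_j(g)=\{a:\|g(a)\|\ge1/(2\sqrt j)\}$. If
\eqref{approx} holds, then $\|z(a)\|\ge1/(4\sqrt j)$ on $X_j(g)$, and hence
$|X_j(g)|\le16j$. We may therefore delete from $\mathscr N_j$ all $g$ with
$|X_j(g)|>16j$. Call $a\in X_j(g)$ \emph{bad} for $g$ if
$F_{\sigma(a)}(g(a))>\eta\|g(a)\|$, and let $B$ be the number of bad points. By
\eqref{badprob} and independence,
\[
\mathbb E\,e^{2B}\le\exp\bigl(16j(e^2-1)2^{-7}\eta^2\bigr)\le e^{\eta^2j},
\qquad\text{so}\qquad\mathbb P(B\ge\eta^2j)\le e^{-\eta^2j}.
\]
Thus the probability that $B\ge\eta^2j$ for some $j\in J$ and some
$g\in\mathscr N_j$ is at most
\[
\sum_{j\in J}e^{-\eta^2j/2}\le\log_2(2t)\exp\Bigl(-\frac{\eta^2t}{4k}\Bigr)
\le\frac1{4t},
\]
again if $c_1$ is small enough. Fix $\sigma$ outside this exceptional event.

Let $z\in\mathscr Z$ and $|A|\le k$. For $j=1,2,4,\dots$ put
\[
A_j=\bigl\{a\in A:\ 1/(2j)<\|z(a)\|^2\le1/j\bigr\},
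\]
so that $|A_j|\le2j$. By \eqref{trivial}, $A_j$ is empty for $j<t/(2k)$. The sets
$A_j$ with $j>k/\eta^2$ together contribute at most $\eta^2$ to the sum in
\eqref{claim}, since $|A|\le k$. Now let $j\in J$, and take $g$ as in
\eqref{approx}. Then $A_j\subseteq X_j(g)$. The points of $A_j$ which are bad
for $g$ contribute at most $\eta^2j\cdot(1/j)=\eta^2$. At every other point of
$A_j$,
\[
F_{\sigma(a)}(z(a))\le\eta\|g(a)\|+\eta/\sqrt j\le3\eta/\sqrt j,
\]
so these points contribute at most $18\eta^2$. The whole sum is at most
$20\eta^2\log_2(2t)$, which proves \eqref{claim}.

Finally, let $S$ and $T$ be sets of at most $k$ indices of $Q'$. Write
$S=S_0\cup S_1$, where $S_1$ is the part of $S$ in those fibres that contain
more than $\tau P$ elements of $S$, and $S_0$ is the rest. Split $T$ in the same
way. By \eqref{action} and \eqref{claim},
$\|Q'_{S_0,T}\|\le6\eta\sqrt{\log2t}$. The same bound holds for
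$\|Q'_{S_1,T_0}\|$, because $Q'$ is Hermitian. Each of $S_1$ and $T_1$ meets at
most $k/(\tau P)$ fibres. As $R$ and the $V_\lambda$ are unitary, \eqref{block}
gives $\|Q'_{S_1,T_1}\|\le\nu(Q,k/(\tau P))$. Adding the three bounds completes
the proof.
\end{proof}

Iterating Lemma \ref{step}, we obtain a more general form of Theorem
\ref{thm1}.

\begin{thm}\label{thm3}
There is an absolute constant $c_2>0$ such that the following holds. Let
$d=q_1\cdots q_r$, where each $q_i$ is an odd prime or a power of $4$, and
$1<q_i\le q$. Let $N=d^2$ and $0<\delta<1$. Starting from the system
$\phi=\psi=1$ in $\CC^1$, perform $r$ lifts with parameters $q_1,\dots,q_r$ and
independent uniformly random labels. With probability at least $1/2$, the
matrix $Q$ of the resulting system satisfies
\[
\nu(Q,k)\le\frac\delta3\qquad\text{for}\qquad
k=\frac N{q^6}\Bigl(\frac{c_2\delta}{\log N}\Bigr)^{17r}.
\]
In this case its frame is an ETF which is RIP of order $\lfloor k\rfloor$ with
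constant $\delta$.
\end{thm}

\begin{proof}
Let $Q_i$ be the matrix after $i$ lifts, and $t_i=(q_1\cdots q_i)^2$ its order.
Take
\[
\eta=\frac\delta{36r\sqrt{\log N}},\qquad\tau=2^{-13}\eta^6,\qquad
k_i=\frac{c_1\eta^4}{q^6(\log N)^2}\,\tau^it_i\quad(0\le i\le r).
\]
For $1\le i\le r$, condition \eqref{kcond} holds with $k=k_i$, $t=t_{i-1}$ and
$P=q_i^2$, because $P^3\le q^6$ and $2t_{i-1}\le N$. Also
$k_i/(\tau P)=k_{i-1}$. We apply Lemma \ref{step} conditionally on the earlier
lifts. Outside an event of probability at most $\sum_i1/(4t_{i-1})<1/2$, we get
\[
\nu(Q_i,k_i)\le\nu(Q_{i-1},k_{i-1})+\frac\delta{3r}\qquad(1\le i\le r).
\]
Since $k_0<1$, we have $\nu(Q_0,k_0)=0$, and so $\nu(Q_r,k_r)\le\delta/3$.
As $r\le\log N$, we have $\eta\ge\delta/(36(\log N)^{3/2})$. Together with
$\eta^{4+6r}\ge\eta^{10r}$, this shows that $k_r\ge k$ for a suitable $c_2$. The
last assertion follows from \eqref{nuRIP}.
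\end{proof}

To prove Theorem \ref{thm1}, write $d=4^h$ and take
\[
r=\Bigl\lceil\sqrt{\log N/\log\log N}\,\Bigr\rceil,\qquad\delta=1/\log N .
\]
For large $d$ we have $r\le h$, so $d$ is a product of $r$ factors, each equal to
$4^{\lfloor h/r\rfloor}$ or $4^{\lceil h/r\rceil}$. All the lifts are real, and
we may take $q=4N^{1/(2r)}$. The order $k$ in Theorem \ref{thm3} then satisfies
\[
\log\frac Nk\ll\frac{\log N}r+r\log\log N\ll\sqrt{\log N\log\log N}.
\]
This proves Theorem \ref{thm1}. It also proves Corollary \ref{cor1}(a), since
$\sqrt N\,Q$ is a symmetric Hadamard matrix.

If instead we fix $0<\theta<1$ and take $r=\lceil6/\theta\rceil$, we obtain real
ETFs which are RIP of order $n^{1-\theta}$ with constant $n^{-c\theta^2}$, where
$c>0$ is absolute and $n$ is large in terms of $\theta$.

\section{Explicit labels}

For Theorem \ref{thm2} we use a single lift. Let $m$ be large and even,
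$t=2^m$, and $X=\FF_2^{m/2}\times\FF_2^{m/2}$. For $a=(i,j)\in X$, let
$\phi_a=e_i$, and let $\psi_a=t^{-1/4}((-1)^{j\cdot x})_{x\in\FF_2^{m/2}}$ be a
Walsh vector. This is a real unbiased system, with matrix
\[
Q(a,a')=t^{-1/2}(-1)^{[a,a']},\qquad[(i,j),(i',j')]=i\cdot j'+j\cdot i' .
\]
Thus $Q$ is the Fourier transform on $X$ with respect to a nondegenerate
bilinear form, and we write $\widehat f=Qf$. With
$f*g(a)=\sum_{a'}f(a')g(a+a')$, scalar functions satisfy
\be\label{conv}
\|\widehat f\,\widehat g\|^2=t^{-1}\|f*g\|^2 .
\ee

With $C_0$ and $c_0$ as in Propositions \ref{PFR} and \ref{ext}, put
\[
\kappa=\frac{c_0}{36C_0+38},\qquad M=t^{1/2+\kappa}.
\]
Let $q>1$ be a power of $4$ such that $P=q^2$ satisfies
\be\label{Psmall}
P^4\le t^{\kappa}.
\ee
Then $|\Lambda|=P/16$ is a power of $2$. We identify $\Lambda$ with the set of
bit strings of length $\log_2|\Lambda|$, and let $\sigma:X\to\Lambda$ consist of
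the first $\log_2|\Lambda|$ output bits of the map in Proposition \ref{ext}.
For $\lambda\in\Lambda$ put
\[
\omega_\lambda(a)=\mathbf 1_{\sigma(a)=\lambda}-1/|\Lambda| .
\]
If $Z$ is an affine subspace of dimension at least $m/5$ and $a_0\in X$, then
\be\label{twist}
\Bigl|\sum_{a\in Z}\omega_\lambda(a)(-1)^{[a,a_0]}\Bigr|\le t^{-c_0}|Z| .
\ee
This follows by applying Proposition \ref{ext} to the one or two affine
subspaces into which $Z$ is divided by the value of $[a,a_0]$.

\begin{lem}\label{quartic}
Let $f_1,\dots,f_4:X\to\CC$ have norm at most $1$, and suppose that each is
supported on at most $M$ points. Then for every $\lambda\in\Lambda$,
\be\label{quarticsum}
\Bigl|\sum_{a\in X}\omega_\lambda(a)\widehat{f_1}(a)\widehat{f_2}(a)
\widehat{f_3}(a)\widehat{f_4}(a)\Bigr|\ll t^{-1/2-\kappa}.
\ee
\end{lem}

\begin{proof}
Put $K=t^{9\kappa}$, and let $Y\subseteq X$ with $|Y|\le M$. Suppose that some
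$A\subseteq Y$ has $E(A)>M|A|^2/K$. Then $|A|>M/K$ and $E(A)\ge|A|^3/K$. By
Proposition \ref{PFR}, a coset of a subspace of size at most $M$ contains at
least $K^{-C_0-1}M$ points of $Y$. Remove these points and repeat. In this way
$Y$ is partitioned into at most $K^{C_0+1}$ sets, each lying in a coset of a
subspace of size at most $M$, and a remainder $Y_0$ such that
\[
E(A)\le M|A|^2/K\qquad\text{for all }A\subseteq Y_0 .
\]

Let $f$ be supported on $Y_0$, with $\|f\|\le1$. Let $s_1\ge s_2\ge\cdots$ be the
values of $|f|$, and $A(s)=\{a:|f(a)|>s\}$. By \eqref{conv}, replacing $f$ by
$|f|$ does not decrease $\|\widehat f\|_4$, and
$\|\widehat{\mathbf 1_A}\|_4^4=E(A)/t$. Since
$|f|=\int_0^\infty\mathbf 1_{A(s)}\,ds$, we obtain
\[
\|\widehat f\|_4\le\Bigl(\frac M{Kt}\Bigr)^{1/4}\int_0^\infty|A(s)|^{1/2}\,ds
\le\Bigl(\frac M{Kt}\Bigr)^{1/4}\sum_j\frac{s_j}{\sqrt j}
\ll\Bigl(\frac M{Kt}\Bigr)^{1/4}\sqrt{\log t}.
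\]
Partition the support of each $f_i$ as above. By H\"older's inequality and
\eqref{trivial}, discarding the four remainders changes the sum in
\eqref{quarticsum} by
\[
O\bigl(K^{-1/4}(M/t)\sqrt{\log t}\,\bigr)=O(t^{-1/2-\kappa}).
\]

What is left splits into at most $K^{4C_0+4}$ sums of the same form, in which
each $f_i$ is supported on a coset $a_i+W_i$ with $|W_i|\le M$. We show that
each of these is at most $t^{-c_0}M/t$ in modulus. This suffices, since
$K^{4C_0+4}t^{-c_0}M/t=t^{-1/2-\kappa}$. Let $W=W_1+\dots+W_4$.

Suppose first that $|W|\le t^{4/5}$, so that $\dim W^\perp\ge m/5$. The product
$\prod_i\widehat{f_i}(a)$ equals $(-1)^{[a,\,a_1+\dots+a_4]}$ times a function
which is constant on the cosets of $W^\perp$. Applying \eqref{twist} on each
coset, and then H\"older's inequality and \eqref{trivial}, we bound the sum by
\[
t^{-c_0}\sum_a\prod_i|\widehat{f_i}(a)|\le t^{-c_0}M/t .
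\]

Suppose next that $|W|>t^{4/5}$. We have
$|W|\le|W_1|\prod_{i=2}^4(|W_i|/|W_1\cap W_i|)$. Hence for some $i\ge2$, say
$i=2$,
\[
|W_1\cap W_2|\le M\,(M/t^{4/5})^{1/3}\le Mt^{-1/11}.
\]
Each value of $f_1*f_2$ is a sum of at most $|W_1\cap W_2|$ nonzero terms, so
$\|f_1*f_2\|^2\le|W_1\cap W_2|$. Similarly $\|f_3*f_4\|^2\le M$. By Cauchy's
inequality and \eqref{conv}, the sum is at most
$t^{-1/22}M/t\le t^{-c_0}M/t$.
\end{proof}

Lemma \ref{quartic} allows us to treat the labels as if they were random when
computing fourth moments.

\begin{lem}\label{average}
If $f:X\to\CC^P$ has norm $1$ and is supported on at most $M$ points, then
\[
\sum_a\|V_{\sigma(a)}^*\widehat f(a)\|_4^4
\ll\frac1P\sum_a\|\widehat f(a)\|^4+Pt^{-1/2-\kappa}.
\]
\end{lem}

\begin{proof}
Let $f_{\lambda,l}(a)$ be the $l$-th coordinate of $V_\lambda^*f(a)$. The left
side equals
\[
\sum_a\frac1{|\Lambda|}\sum_\lambda\|V_\lambda^*\widehat f(a)\|_4^4
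+\sum_{\lambda}\sum_{l=1}^P\sum_a\omega_\lambda(a)|\widehat{f_{\lambda,l}}(a)|^4 .
\]
We bound the first term by Lemma \ref{fourth}. Since $Q$ is real, we may apply
Lemma \ref{quartic} to two copies of $f_{\lambda,l}$ and two copies of its
conjugate. This bounds the inner sum in the second term by
$O(t^{-1/2-\kappa}\|f_{\lambda,l}\|^4)$. It remains to note that
$\sum_l\|f_{\lambda,l}\|^4\le1$ and $|\Lambda|\le P$.
\end{proof}

We now use Lemma \ref{average} twice, once for the labels on the columns of
$Q'$ and once for those on its rows.

\begin{lem}\label{explicit}
Let $N=tP$ and $k=N^{1/2}P^{1/4}$. Then $\nu(Q',k)\ll P^{-1/8}(\log t)^{1/4}$.
\end{lem}

\begin{proof}
Note that $k=t^{1/2}P^{3/4}\le M$ by \eqref{Psmall}. Let $y$ be a unit vector
with at most $k$ nonzero entries, so that $\|y\|_{4/3}\le k^{1/4}$. Define $f$ by
\eqref{action}, and put $z=\widehat f$. Let $z_1\ge z_2\ge\cdots\ge z_t$ be the
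numbers $\|z(a)\|$ in decreasing order.

For $j\le M$, let $g$ be the restriction of $z$ to the $j$ points corresponding
to $z_1,\dots,z_j$, normalized so that $\|g\|=1$. Then
\[
\sqrt j\,z_j\le\langle z,g\rangle=\langle f,\widehat g\,\rangle
=\sum_a\bigl\langle y(a),V_{\sigma(a)}^*\widehat{Rg}(a)\bigr\rangle .
\]
H\"older's inequality, Lemma \ref{average} applied to $Rg$, and \eqref{trivial}
give
\[
j^2z_j^4\ll k\Bigl(\frac jN+Pt^{-1/2-\kappa}\Bigr).
\]
Thus $z_j^4\ll k/(Nj)$ for $j_0\le j\le M$, where $j_0=P^2t^{1/2-\kappa}$. For
$j<j_0$ we use $z_j^2\le k/t$, from \eqref{trivial}. For $j>M$ we use
$z_j^2\le1/M$ and $\sum_jz_j^2=1$. By \eqref{Psmall}, it follows that
\[
\sum_a\|z(a)\|^4\ll\frac{k\log t}N+\frac{j_0k^2}{t^2}+\frac1M
\ll t^{-1/2}P^{-1/4}\log t .
\]
Now apply Lemma \ref{average} to $f$. By \eqref{action} and \eqref{Psmall},
\[
\|Q'y\|_4^4\ll t^{-1/2}P^{-5/4}\log t .
\]
Hence the restriction of $Q'y$ to any set of at most $k$ indices has norm at most
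$k^{1/4}\|Q'y\|_4\ll P^{-1/8}(\log t)^{1/4}$.
\end{proof}

To prove Theorem \ref{thm2}, let $N=d^2$ be a large power of $4$. Let $P$ be the
largest power of $16$ not exceeding $N^{\kappa/5}$, and put $t=N/P$. Then $t$ is
a power of $4$ and $t\ge N^{4/5}$, so \eqref{Psmall} holds. With
$\eps=\kappa/50$, Lemma \ref{explicit} gives
\be\label{final}
\nu(Q',N^{1/2+\eps})\le\tfrac13N^{-\eps}
\ee
for large $N$. The lift \eqref{lift} is real and explicit, and so is its frame.
Theorem \ref{thm2} now follows from \eqref{nuRIP}.

It remains to prove Corollary \ref{cor1}(b). The matrix $H=\sqrt N\,Q'$ is a
symmetric Hadamard matrix with unit diagonal. Conjugating by a diagonal matrix
of signs, which preserves \eqref{final}, we may assume that its first row and
column consist of ones. Delete them to obtain a matrix $H_0$, and let
$\mathbf J$ be the all-ones matrix of order $N-1$. Then
$H_0\mathbf J=-\mathbf J$ and $H_0^2=NI-\mathbf J$. Hence
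$\Gamma=(\mathbf J-H_0)/2$ is the adjacency matrix of a graph, and
$\Gamma^2=\frac N4(I+\mathbf J)$. This graph is strongly regular with the stated
parameters. A clique or independent set of size $s\le N^{1/2+\eps}$ gives a
principal submatrix of $H$ of norm at least $s-2$, so $s\le N^{1/2-\eps}+2$ by
\eqref{final}. Larger cliques and independent sets are excluded by passing to
subsets.

\begin{thebibliography}{99}

\bibitem{BFMW} A. S. Bandeira, M. Fickus, D. G. Mixon and P. Wong,
\emph{The road to deterministic matrices with the restricted isometry property},
J. Fourier Anal. Appl. \textbf{19} (2013), 1123--1149.

\bibitem{BMM} A. S. Bandeira, D. G. Mixon and J. Moreira,
\emph{A conditional construction of restricted isometries},
Int. Math. Res. Not. IMRN (2017), 372--381.

\bibitem{Bo} J. Bourgain, \emph{On the construction of affine extractors},
Geom. Funct. Anal. \textbf{17} (2007), 33--57.

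\bibitem{BDFKK} J. Bourgain, S. J. Dilworth, K. Ford, S. Konyagin and
D. Kutzarova, \emph{Explicit constructions of RIP matrices and related problems},
Duke Math. J. \textbf{159} (2011), 145--185.

\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel,
\emph{$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean
line-sets}, Proc. London Math. Soc. (3) \textbf{75} (1997), 436--480.

\bibitem{CS} P. J. Cameron and J. J. Seidel, \emph{Quadratic forms over $GF(2)$},
Indag. Math. \textbf{35} (1973), 1--8.

\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{Decoding by linear programming},
IEEE Trans. Inform. Theory \textbf{51} (2005), 4203--4215.

\bibitem{FM} M. Fickus and B. R. Mayo,
\emph{Mutually unbiased equiangular tight frames},
IEEE Trans. Inform. Theory \textbf{67} (2021), 1656--1667.

\bibitem{FMT} M. Fickus, D. G. Mixon and J. C. Tremain,
\emph{Steiner equiangular tight frames},
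Linear Algebra Appl. \textbf{436} (2012), 1014--1027.

\bibitem{FKS} K. Ford, D. Kutzarova and G. Shakan,
\emph{Explicit RIP matrices: an update},
Acta Math. Hungar. \textbf{168} (2022), 509--515.

\bibitem{GS} J.-M. Goethals and J. J. Seidel,
\emph{Strongly regular graphs derived from combinatorial designs},
Canad. J. Math. \textbf{22} (1970), 597--614.

\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners and T. Tao,
\emph{On a conjecture of Marton}, Ann. of Math. (2) \textbf{201} (2025), 515--549.

\bibitem{In} P. Indyk, \emph{Uncertainty principles, extractors, and explicit
embeddings of $\ell_2$ into $\ell_1$}, Proc. 39th ACM Symposium on Theory of
Computing (2007), 615--620.

\bibitem{JMF} J. Jasper, D. G. Mixon and M. Fickus,
\emph{Kirkman equiangular tight frames and codes},
IEEE Trans. Inform. Theory \textbf{60} (2014), 170--181.

\bibitem{KM} C. K\"ummerle and D. G. Mixon,
\emph{Explicit restricted isometries with $k=m^{2/3-o(1)}$},
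preprint (2026), arXiv:2611.14475.

\bibitem{Li} X. Li, \emph{A new approach to affine extractors and dispersers},
Proc. 26th IEEE Conference on Computational Complexity (2011), 137--147.

\bibitem{RV} M. Rudelson and R. Vershynin,
\emph{On sparse reconstruction from Fourier and Gaussian measurements},
Comm. Pure Appl. Math. \textbf{61} (2008), 1025--1045.

\bibitem{Sa} S. Satake,
\emph{On the restricted isometry property of the Paley matrix},
Linear Algebra Appl. \textbf{631} (2021), 35--47.

\bibitem{Sch} T. Schoen, \emph{New bounds in Balog--Szemer\'edi--Gowers theorem},
Combinatorica \textbf{35} (2015), 695--701.

\bibitem{W} L. R. Welch,
\emph{Lower bounds on the maximum cross correlation of signals},
IEEE Trans. Inform. Theory \textbf{20} (1974), 397--399.

\end{thebibliography}

\end{document}
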